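# The Limit of Variational Bayes over All Representations of Hidden States in Linear Dynamical Systems Learning White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variational Bayes treats the parameters and hidden variables of a linear dynamical system as independent, and its accuracy depends on how the hidden variables are represented. This paper determines how much a change of representation can gain. We consider a system with $q$ states, $p$ outputs, zero initial state, known observation noise and a standard normal prior, trained on $n$ white-noise sequences of fixed length $T\ge3$. We prove a lower bound on the variational free energy for every parameter-dependent representation that is common to all sequences, and we construct a representation attaining it up to $O(1)$. The optimum exceeds the Bayesian free energy by at least $(1/4-o(1))\log n$. We compute its leading coefficient for $p=1$ and for $p\ge2q$. For $p=q=1$ the optimum is $\frac12\log n-\log\log n+O(1)$, which matches both terms of the upper bound of Naito and Yamazaki. In that case, one optimal representation has generalization error $n^{-5/4+o(1)}$.

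**Keywords:** Kalman Smoother, Variational Bayes, Singular Models, Lower Bounds

## 1 Introduction

Linear dynamical systems explain a time series through hidden states. When the coefficients are unknown, a standard method is variational Bayes, which approximates the posterior by a product of a distribution of the parameters and a distribution of the hidden path [6]. The resulting variational free energy is an upper bound on the Bayesian free energy and is used to choose the number of states.

Redundant states make the model singular, so the free energy is governed by a pole of a zeta function [18]. Naito and Yamazaki [9] studied a scalar system trained on white noise. Using a pole $-1/2$ of order two, they obtained the generalization bound $1/(2n)-1/(n\log n)$, whose free energy form is
$$\tfrac12\log n-\log\log n+O(1).\tag{1}$$
They contrasted this with the coefficient $3/2$ of a regular model, and later treated the marginal likelihood in general dimensions [10].

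Variational free energies have been analyzed for Gaussian mixtures [17], hidden Markov models [7] and linear networks [11]. K. Watanabe [16] bounded them through the complete-data Kullback information. For state space models, restrictive approximations of the hidden path can be inconsistent [5, 15]. Each of these results concerns a given representation of the model.

The representation, however, is a choice [12]. In some Gaussian hierarchical models a suitable choice makes variational Bayes exact [14]. For a factorization among parameters, suitable coordinates recover the Bayesian coefficient even at singularities [4]. One might therefore expect that a good representation of the hidden states removes the variational gap.

We show that this fails in the setting of [9], and we find the best representation. The following table gives the coefficients of $\log n$ for white-noise data under the assumptions of Section 2, where
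$$\gamma=\min\Big\{q,\ \frac{q+T}{2},\ \frac{T(T-1)}2\Big\}.\tag{2}$$

| | $p=q=1$ | $p=1$ | $p\ge 2q$ |
|---|---|---|---|
| Exact Bayes | $1/4$ | $q/4$ | $q^2/4$ |
| **Best representation** | $1/2$ | $(q+\gamma)/4$ | $q^2/2$ |
| Process noises as hidden variables | $1/2$ | $q/2$ | $q^2/2$ |
| States as hidden variables | $3/2$ | $3q(q+1)/4$ | $q(5q+1)/4$ |

The first row is derived only for comparison. The second is the main contribution. We know of no earlier sharp lower bound that covers all representations of the hidden variables of a singular model.

Section 2 defines the system and its representations. Section 3 introduces variational learning. Section 4 states and proves the results, and Section 5 discusses them.

## 2 Linear Dynamical Systems

The learning model is
$$z_{t+1}=Az_t+D\xi_t,\qquad x_t=Cz_t+v_t,\qquad z_1=0,\tag{3}$$
where $A,D\in\mathbf R^{q\times q}$, $C\in\mathbf R^{p\times q}$, and the noises are independent and standard normal. Under the prior $\varphi$, the entries of $w=(A,C,D)$ are independent and standard normal. The length $T\ge3$ is fixed.

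Put $L=T-1$ and $N=pL$. We discard $x_1$, whose law does not depend on $w$. Then $X=(x_2,\dots,x_T)\in\mathbf R^N$ satisfies $X=M\xi+v$, where $M=M(w)$ is block lower triangular with $(i,j)$ block $CA^{i-j}D$. Define
$$\Sigma=MM^\top,\qquad S=\Sigma^{1/2},\qquad \Gamma=\Sigma(I+\Sigma)^{-1}.$$
The density of $X$ is $f(X|w)=\mathcal N(X|0,I+\Sigma)$. Matrix norms are Frobenius norms unless marked otherwise, so $\|S\|=\|M\|$.

**Definition 2.1** *A representation consists of a standard Borel space $\mathcal U$, a probability kernel $\nu_w$ on $\mathcal U$, and a jointly measurable map $\zeta_w(u)$ such that, for $u\sim\nu_w$, the vector $\zeta_w(u)$ has the law of $(z_2,\dots,z_T)$ in Eq. 3.*

The observation is $X=s_w(u)+v$, with signal $s_w(u)=(I\otimes C)\zeta_w(u)$ and independent noise $v$. The map need not be linear, continuous or invertible. We use three examples.

- The **state representation** takes $u=(z_2,\dots,z_T)$. This is the factorization used by the variational Kalman smoother [6].
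- The **noise representation** takes $u=\xi$, so that $s_w(u)=Mu$.
- The **root representation** takes a standard normal $u=(u',u'')\in\mathbf R^{N}\times\mathbf R^{qL}$ and drives Eq. 3 by
$$\xi=M^\top S^+u'+(I-M^+M)u'',$$
where $+$ denotes the pseudoinverse. This $\xi$ is standard normal, and $s_w(u)=Su'$.

In every representation, the conditional law of $u$ given $X=x$ is
$$P_w(du|x)=\det(I+\Sigma)^{1/2}\exp\Big(x^\top s_w(u)-\tfrac12\|s_w(u)\|^2-\tfrac12x^\top\Gamma x\Big)\nu_w(du).\tag{4}$$
In the last two examples, $u$ is standard normal and $s_w(u)=\Lambda_wu$ is linear. Then $P_w(\cdot|x)$ is normal with covariance $(I+\Lambda_w^\top\Lambda_w)^{-1}$ and mean $\Psi_wx$, where $\Psi_w=(I+\Lambda_w^\top\Lambda_w)^{-1}\Lambda_w^\top$. For $\Lambda_w,\Lambda_{w'}$ in a bounded set, there is consequently a constant $K$ with
$$\mathrm{KL}\big(P_{w'}(\cdot|x)\,\|\,P_w(\cdot|x)\big)\le K(1+\|x\|^2)\|\Lambda_w-\Lambda_{w'}\|^2.\tag{5}$$

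## 3 Variational Learning and the Free Energy

Let $X_1,\dots,X_n$ be independent sequences with true density $f_0$. The normalized Bayesian free energy is
$$F=-\log\int e^{-\ell(w)}\varphi(dw),\qquad \ell(w)=\sum_{i=1}^n\log\frac{f_0(X_i)}{f(X_i|w)}.$$
The increment of $\mathbb EF$ from $n$ to $n+1$ is the Bayesian generalization error.

Fix a representation. For a probability measure $R$ on $\mathcal U^n$, put
$$P_w^n=\bigotimes_{i=1}^nP_w(\cdot|X_i),\qquad \Delta_R(w)=\mathrm{KL}(R\|P_w^n).$$
Variational Bayes minimizes $\mathrm{KL}(\rho\|\varphi)+\int(\ell+\Delta_R)\,d\rho$ over all $R$ and all distributions $\rho$ of $w$. This objective is $F$ plus the Kullback information from $\rho\otimes R$ to the joint posterior. For fixed $R$, its minimum and minimizer are
$$\mathcal F(R)=-\log\int e^{-\ell-\Delta_R}d\varphi,\qquad d\rho_R=e^{\mathcal F(R)-\ell-\Delta_R}d\varphi.\tag{6}$$
Eq. 4 also gives
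$$\ell(w)+\Delta_R(w)=\mathrm{KL}(R\|\nu_w^{\otimes n})+\sum_i\mathbb E_R\Big[\tfrac12\|s_w(u_i)\|^2-X_i^\top s_w(u_i)\Big].\tag{7}$$

The variational free energy is $\bar F=\inf_R\mathcal F(R)\ge F$. We write $\bar F_{\rm state}$, $\bar F_{\rm noise}$ and $\bar F_{\rm root}$ for the three examples, and $\bar F_*$ for the infimum over all representations. This infimum is taken separately for each data set. Thus the representation may depend on $n$ and on the data, provided that the same one is used for every sequence.

## 4 Analysis of the Free Energy

Except in Section 4.5, the true distribution is white noise, $f_0=\mathcal N(0,I)$. We take $n$ sufficiently large and put
$$\epsilon=n^{-1/4},\qquad\delta=n^{-1/2}.$$
The letter $K$ denotes positive constants depending only on $p,q,T$, which may change between occurrences. We write $x\lesssim y$ for $x\le K(\log n)^Ky$.

With $Z=n^{-1/2}\sum_i(X_iX_i^\top-I)$, we have
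$$\ell=nH-\tfrac{\sqrt n}{2}\operatorname{tr}(\Gamma Z),\qquad H=\tfrac12\operatorname{tr}[-\log(I-\Gamma)-\Gamma],\tag{8}$$
where $H(w)=\mathrm{KL}(f_0\|f(\cdot|w))$. Comparing eigenvalues gives $\|\Gamma\|^2\le4H\le\|\Sigma\|^2$. Hence
$$\tfrac n8\|\Gamma\|^2-\tfrac12\|Z\|^2\le\ell\le\tfrac n2\|\Sigma\|^2+\tfrac14\|Z\|^2.\tag{9}$$

Let $\tilde X$ be the $N\times n$ matrix with columns $X_i-n^{-1}\sum_jX_j$. For a suitable $K$, Chebyshev's inequality shows that
$$\Omega=\Big\{\tilde X\tilde X^\top\succeq \tfrac n2I,\quad \sum_i\|X_i\|^8\le Kn\Big\}$$
has probability $1-O(1/n)$.

In statements about free energies, $O(a_n)$ denotes a term bounded in absolute value by $Ka_n(1+\|Z\|^2+1_{\Omega^c}\log n)$. The last factor has bounded expectation, so the statements hold both in probability and on average. Every free energy is at least $-\|Z\|^2/2$ by Eq. 9. It therefore suffices to prove lower bounds on $\Omega$.

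We will repeatedly use two elementary facts.

*Scaling.* For $t\ge1$, the map $C\mapsto C/t$ divides $M$ and $S$ by $t$. It does not decrease the prior density, so it reduces the prior mass of a set by a factor of at most $t^{pq}$.

*Summation.* Suppose that $J\ge0$, $V\ge n^{-K}$ and $\varphi\{J\le k\}\le Kk^{pq/2}V$ for $1\le k\le n/K$. Summing over integer levels gives $\int e^{-J}d\varphi\le KV$.

### 4.1 The optimal representation

Call a measurable set $\mathcal E$ of parameters a *cell* if
$$\|S(w)\|\le\epsilon,\qquad\|S(w)-S(w')\|\le\delta\qquad(w,w'\in\mathcal E).$$
Let $V_n$ be the supremum of the prior masses of cells. Scaling gives $V_n\ge\delta^{pq}/K$.

**Theorem 4.1** *For white-noise data, all $p,q\ge1$ and $T\ge3$,*
$$\bar F_*=-\log V_n+O(1),\qquad \bar F_{\rm root}=\bar F_*+O(1).$$

The likelihood only confines $S$ to a ball of radius about $\epsilon$. The next lemma shows that every factorization confines it to a ball of radius about $\delta$. Put
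$$J_R(w)=\Delta_R(w)+\tfrac n8\|\Gamma(w)\|^2.$$

**Lemma 4.1** *On $\Omega$, for every representation, every $R$ and $1\le k\le n/K$, any two points $w,w'$ of $\{J_R\le k\}$ satisfy*
$$\|S(w)\|\le K\sqrt k\,\epsilon,\qquad\|S(w)-S(w')\|\le K\sqrt k\,\delta.$$

**Proof:** Let $\phi_w(x)\in L^2(\nu_w+\nu_{w'})$ be the square root of the density of $P_w(\cdot|x)$. Eq. 4 integrates to one at the point $(x+x')/2$, which gives
$$\langle\phi_w(x),\phi_w(x')\rangle=\exp\Big(-\tfrac18(x-x')^\top\Gamma(w)(x-x')\Big).\tag{10}$$
The right side does not depend on the representation.

Let $\Phi_w:\mathbf R^n\to L^2$ have columns $\phi_w(X_i)$, and let $R_i$ be the marginals of $R$. Kullback information to a product measure is superadditive, and it dominates the squared Hellinger distance. Thus $\Delta_R(w)\ge\sum_i\|\sqrt{R_i}-\phi_w(X_i)\|^2$. The same holds for $w'$, so
$$\|\Phi_w-\Phi_{w'}\|\le2\sqrt k.$$
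Define $\Xi_w=2\Phi_w\tilde X^+$. Since $\|\tilde X^+\|_{\rm op}^2\le2/n$ on $\Omega$, we obtain
$$\|\Xi_w-\Xi_{w'}\|\le K\sqrt k\,\delta.\tag{11}$$

We now recover $\Gamma=\Gamma(w)$ from $\Xi_w$. By Eq. 10,
$$(\Phi_w^*\Phi_w)_{ij}=1-\tfrac18(X_i-X_j)^\top\Gamma(X_i-X_j)+r_{ij},\qquad |r_{ij}|\le\|\Gamma\|^2\|X_i-X_j\|^4.$$
On $\Omega$, the matrix $(r_{ij})$ has norm at most $Kn\|\Gamma\|^2$. The other terms equal $\frac14(\tilde X^\top\Gamma\tilde X)_{ij}$ plus terms depending on only one index. The latter are annihilated by $\tilde X^+$, because the data are centered. Consequently
$$\|\Xi_w^*\Xi_w-\Gamma\|\le K\|\Gamma\|^2\le Kk\delta^2.\tag{12}$$

We use two known inequalities. Positive semidefinite matrices satisfy $\|P^{1/2}-Q^{1/2}\|_{\rm op}\le\|P-Q\|_{\rm op}^{1/2}$ [3, Section X.1]. Hilbert–Schmidt operators satisfy $\|(\Xi^*\Xi)^{1/2}-(\Xi'^*\Xi')^{1/2}\|\le\sqrt2\|\Xi-\Xi'\|$ [2]. Applied to Eqs. 11 and 12, they give
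$$\|\Gamma(w)^{1/2}-\Gamma(w')^{1/2}\|\le K\sqrt k\,\delta.$$
Moreover, $\|\Gamma\|^2\le8k/n$ gives $\|\Gamma^{1/2}\|\le Kk^{1/4}\epsilon$. For $k\le n/K$ we have $\Gamma\preceq I/2$. In this region $S=\Gamma^{1/2}(I-\Gamma)^{-1/2}$ is a Lipschitz function of $\Gamma^{1/2}$, and both claims follow. **End of Proof**

**Proof of Theorem 4.1:** By Lemma 4.1, scaling with $t=K\sqrt k$ maps $\{J_R\le k\}$ to a cell. Hence $\varphi\{J_R\le k\}\le Kk^{pq/2}V_n$. Summation and Eq. 9 yield
$$\mathcal F(R)\ge-\log V_n-\tfrac12\|Z\|^2-K$$
on $\Omega$, uniformly in $R$ and in the representation.

For the upper bound we use the conditional law at a fixed parameter, as in [16]. Take a cell $\mathcal E$ of mass at least $V_n/2$, a point $w_0\in\mathcal E$, and $R=P_{w_0}^n$ in the root representation. Eqs. 5 and 9 give $\ell+\Delta_R\le K(1+\|Z\|^2)$ on $\mathcal E$. Restricting the integral in Eq. 6 to $\mathcal E$ finishes the proof. **End of Proof**

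### 4.2 The optimal coefficient

Put $\mu=\min(p,q)$, $\kappa=q\mu$ and $B(t)=\varphi\{\|M\|\le t\}$. We first compute the Bayesian reference value.

**Lemma 4.2** *For $1/n\le t\le1$, we have $t^\kappa/K\le B(t)\lesssim t^\kappa$. For white-noise data,*
$$F=-\log B(\epsilon)+O(1)=\frac\kappa4\log n+O(\log\log n).$$

**Proof:** For the lower bound on $B$, require $\|C\|\le t/K$ or $\|D\|\le t/K$, and keep the other matrices bounded.

For the upper bound, discard rows of $C$ so that $p=\mu$. Put $W=DD^\top+ADD^\top A^\top$ and $\theta=1-1/\log n$. Since $\|M\|\ge\|C[D,AD]\|$, integration over $C$ gives
$$B(t)\le K\,\mathbb E\min\{1,t^{\kappa}\det W^{-\mu/2}\}\le Kt^\kappa\,\mathbb E\det W^{-\theta\mu/2}.$$
By Jensen's inequality, it suffices to show $\mathbb E\det W^{-\theta q/2}\lesssim1$.

By orthogonal invariance, we may replace $D$ by the diagonal matrix of its singular values $\sigma_1\ge\dots\ge\sigma_q$. Let $m_k$ be the lower left $k\times k$ minor of $A$, with $m_0=1$. The Cauchy–Binet formula gives
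$$\det W^{1/2}\ge(\sigma_1\cdots\sigma_{q-k})(\sigma_1\cdots\sigma_k)|m_k|\qquad(0\le k<q).$$
Multiplying these inequalities, we get
$$\det W^{q/2}\ge\prod_i\sigma_i^{2(q-i)+1}\prod_{k<q}|m_k|.$$
The density of the singular values is at most $K\prod_i\sigma_i^{2(q-i)}e^{-\sigma_i^2/2}$. The first product therefore has $(-\theta)$-th moment at most $K(1-\theta)^{-q}$.

For the second product we use the familiar device of a squarefree leading monomial (compare [8]). Order the entries of $A$ row by row. The lexicographically leading monomial of $m_k$ is its diagonal, and these diagonals are disjoint. So $\prod_km_k$ has a squarefree leading monomial with coefficient one. Integrate the entries in this order, using $\mathbb E|\alpha g+\beta|^{-\theta}\le K(1-\theta)^{-1}|\alpha|^{-\theta}$ for a standard normal $g$. Each step replaces the polynomial by its leading coefficient. The moment is thus at most $K(1-\theta)^{-q^2}$, which proves the bound on $B$.

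Finally, Eq. 9 gives $F\le-\log B(\epsilon)+O(1)$. The reverse inequality follows from scaling and summation with $J=n\|\Gamma\|^2/8$. **End of Proof**

**Theorem 4.2** *For white-noise data and $T\ge3$, the following hold.*

*(a) For all $p$ and $q$, $\ \bar F_*-F\ge\frac14\log n-O(\log\log n)$.*

*(b) If $p\ge2q$, then $\bar F_*=\frac{q^2}2\log n+O(\log\log n)$.*

*(c) If $p=1$, then $\bar F_*=\frac{q+\gamma}4\log n+O(\log\log n)$, with $\gamma$ given by Eq. 2.*

**Proof:** By Theorem 4.1, it suffices to estimate $V_n$. We always have
$$V_n\ge B(\delta/2)\ge\epsilon^{2\kappa}/K.\tag{13}$$
For the upper bounds, take a cell $\mathcal E$ and a point $w_0\in\mathcal E$, and put $\eta=\|M(w_0)\|\le\epsilon$. If $\eta\le K\delta$, Lemma 4.2 gives $\varphi(\mathcal E)\lesssim\epsilon^{2\kappa}$, which suffices in all three parts. We may thus assume that $\eta/\delta$ exceeds a large constant.

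*Part (a).* The variable $\|M\|$ is the product of $\|C\|\sim\chi_{pq}$ and an independent positive variable. Its density $g$ is a mixture of scaled $\chi_{pq}$ densities, so $g(t)t^{1-pq}$ is nonincreasing. Hence $g(t)\le pqB(t)/t$. On $\mathcal E$, the variable lies in an interval of length at most $\delta$ inside $[\delta,\epsilon]$. Therefore $\varphi(\mathcal E)\lesssim\delta\epsilon^{\kappa-1}=\epsilon^{\kappa+1}$, and Lemma 4.2 gives the claim.

*Part (b).* Choose a $(p-q)\times p$ matrix $P$ with orthonormal rows that annihilates the output matrix of $w_0$. Then $(I\otimes P)S(w_0)=0$, so on $\mathcal E$,
$$\|(I\otimes P)M\|=\|(I\otimes P)S\|\le\delta.$$
The matrix $PC$ is standard normal and has at least $q$ rows. Lemma 4.2 gives $\varphi(\mathcal E)\lesssim\delta^{q^2}$, matching Eq. 13.

*Part (c), Step 1: coordinates.* Let $Y$ have rows $y_j=CA^{j-1}D$ for $1\le j\le L$. We have $\langle y_i,y_j\rangle=\Sigma_{ij}-\Sigma_{i-1,j-1}$, where entries with an index zero vanish. Also, $\|y_1\|$ is the norm of the first column of $S$. Hence, on $\mathcal E$,
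$$\langle y_i,y_j\rangle\text{ varies by at most }K\delta\eta,\qquad\|y_1\|\text{ varies by at most }\delta.\tag{14}$$

Apply the standard Arnoldi reduction to the first $\min(L,q)$ vectors $C,CA,\dots$. It gives orthonormal rows $e_j$ with
$$C=h_1e_1,\qquad e_jA=\sum_{i\le j}a_{ji}e_i+h_{j+1}e_{j+1},\qquad h_j>0.$$
Given the preceding steps, $e_jA$ is standard normal. The coefficients are therefore independent, with $a_{ji}\sim\mathcal N(0,1)$ and $h_j\sim\chi_{q-j+1}$. Put $\pi_j=h_1\cdots h_j$. Induction gives
$$CA^{j-1}=\pi_je_j+\sum_{i<j}\alpha_{ji}\pi_ie_i,\tag{15}$$
where the $\alpha_{ji}$ are polynomials in the coefficients and $\alpha_{21}=a_{11}$. With $\theta=1-1/\log n$, the $\chi$ densities give
$$\mathbb E\,h_k^{-\theta\beta}\lesssim1\qquad(0\le\beta\le q-k+1).\tag{16}$$

*Step 2: upper bound for $q\le L$.* Here $\gamma=q$. Choose $i$ with $\|y_i(w_0)\|\ge\eta/L$, and put $b=Dy_i^\top/\|y_i\|$. By Eq. 14, each number $CA^{j-1}b=\langle y_j,y_i\rangle/\|y_i\|$ varies by at most $K\delta$ on $\mathcal E$.

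Given $(A,C)$, the component of $b$ along $CA^{i-1}$ has law $\chi_q$, and the orthogonal components are independent standard normals. So $b$ has conditional density at most $Ke^{-\|b\|^2/4}$. Integrating the coordinates $e_qb,\dots,e_1b$ in turn and using Eqs. 15 and 16, we get
$$\varphi(\mathcal E)\le K\,\mathbb E\prod_{j=1}^q\min\{1,\delta/\pi_j\}\le K\delta^{\theta q}\prod_{k=1}^q\mathbb E\,h_k^{-\theta(q-k+1)}\lesssim\epsilon^{2q}.$$

*Step 3: upper bound for $q\ge L+1$.* We may assume $\|w\|\le\log n$ on $\mathcal E$, since the discarded mass is smaller than every power of $1/n$. Then $h_1\gtrsim\eta$.

The $L\times L$ matrix $W_{ij}=\langle e_iD,e_jD\rangle$ is independent of $(A,C)$ and is Wishart with $q$ degrees of freedom. By Hadamard's inequality, its density is at most $KW_{11}^{(q-L-1)/2}$. On $\mathcal E$ this is at most $K(\eta/h_1)^{q-L-1}$.

By Eq. 15, $\langle y_i,y_j\rangle$ equals $\pi_i\pi_jW_{ij}$ plus a combination of entries of $W$ with smaller index sum. Let $\mathcal P$ consist of the pairs $i\le j\le L$ other than $(1,1)$ and $(1,2)$. Fix all Arnoldi coefficients except $a_{11}$, and integrate under the constraints of Eq. 14 in the following order.

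1. Integrate $W_{ij}$ for $(i,j)\in\mathcal P$, in decreasing order of $i+j$. Each contributes a factor $\lesssim\min\{1,\delta\eta/(\pi_i\pi_j)\}$.
2. Integrate $a_{11}$. Since $\langle y_1,y_2\rangle=a_{11}h_1^2W_{11}+\pi_1\pi_2W_{12}$, this contributes at most $K\delta\eta/(h_1^2W_{11})$.
3. Integrate $W_{12}$, which satisfies $|W_{12}|\le W_{11}^{1/2}\log n$.
4. Integrate the remaining factor $W_{11}^{-1/2}$. Since $h_1W_{11}^{1/2}=\|y_1\|$, this contributes at most $2\delta/h_1$.

With $\tau=\delta/\eta$, the conditional probability of $\mathcal E$ is therefore
$$\lesssim\tau^2\Big(\frac\eta{h_1}\Big)^{q-L+2}\prod_{(i,j)\in\mathcal P}\min\Big\{1,\frac{\tau\eta^2}{\pi_i\pi_j}\Big\}.\tag{17}$$

We bound each minimum by the power $\theta\omega_{ij}$ of its second argument, with weights $\omega_{ij}\in[0,1]$. Take $\omega_{22}=1$ and $\omega_{1j}=1$ for $3\le j\le L$. Distribute a total weight of $\gamma-L-1$ over the other $L(L-1)/2-1$ pairs. This is possible because $L+1\le\gamma\le L(L+1)/2$. The weights sum to $\gamma-2$.

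For $k\ge2$, the variable $h_k$ then appears with exponent $-\theta\beta_k$, where $\beta_k=\sum\omega_{ij}(1_{i\ge k}+1_{j\ge k})$. Since $2\gamma\le q+L+1$,
$$\beta_2=2\gamma-L-2\le q-1,$$
$$\beta_k\le L-k+1+2(\gamma-L-1)\le q-k\qquad(k\ge3).$$
Thus Eq. 16 applies to all these variables. The exponent of $\eta/h_1$ is $q-L+2+2\theta(\gamma-2)>q$. The density of $h_1$ is at most $Kh_1^{q-1}$, so integration over $h_1\gtrsim\eta$ contributes a factor $\lesssim\eta^q$. Using $\gamma\le q$ and $\eta\le\epsilon$, we conclude that
$$\varphi(\mathcal E)\lesssim\eta^q(\delta/\eta)^\gamma\le\epsilon^{q+\gamma}.$$

*Step 4: matching cells.* Eq. 13 covers the case $\gamma=q$.

The ball $\|S\|\le\epsilon$ of symmetric matrices splits into at most $K\epsilon^{-L(L+1)/2}$ sets of diameter $\delta$. One of them has prior mass at least $\epsilon^{q+L(L+1)/2}/K$. This covers the case $\gamma=T(T-1)/2$.

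In the remaining case $q>T$. Consider the event on which $\epsilon\le h_1\le2\epsilon$, $h_2\le\epsilon^{1/2}$ and $\|e_1D\|\ge1$, while $\|D\|$ and the absolute values of the other Arnoldi coefficients are at most $2$. Its mass is at least $\epsilon^{q+(q-1)/2}/K$. On this event,
$$y_j=a_{11}^{j-1}y_1+O(\epsilon^{3/2}).$$
Thus $r=Yy_1^\top/\|y_1\|$ satisfies $YY^\top=rr^\top+O(\epsilon^3)$. The vector $r/\epsilon$ is bounded, its first coordinate is at least one, and its first two coordinates determine the others up to $O(\epsilon^{1/2})$. The event therefore splits into at most $K\epsilon^{-2-(L-2)/2}$ pieces on which $r/\epsilon$, and hence $\Sigma/\epsilon^2$, varies by $O(\epsilon)$.

Let $\mathcal T$ be the lower triangular Toeplitz matrix with first column $r$. Then $\Sigma\succeq\mathcal T\mathcal T^\top\succeq\epsilon^2I/K$. The square root is Lipschitz on matrices bounded below by $I/K$, so $S$ varies by $O(\delta)$ on each piece. After scaling by a constant, every piece is a cell. Hence
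$$KV_n\ge\epsilon^{q+(q-1)/2+2+(L-2)/2}=\epsilon^{q+(q+T)/2}.$$
**End of Proof**

### 4.3 The two standard representations

**Theorem 4.3** *For white-noise data, all $p,q\ge1$ and $T\ge3$,*
$$\bar F_{\rm noise}=-\log B(\delta)+O(1)=\frac\kappa2\log n+O(\log\log n),$$
$$\bar F_{\rm state}=\frac12\Big(\kappa+q^2+\frac{q(q+1)}2\Big)\log n+O(1).$$

**Proof:** *Noise representation.* If $R$ is standard normal, Eq. 7 gives $\ell+\Delta_R=n\|M\|^2/2$. For every data set, therefore,
$$\bar F_{\rm noise}\le-\log B(\delta)+\tfrac12.\tag{18}$$

Conversely, $P_w^n$ is normal with covariance at most $I$. The variational formula for Kullback information, with a linear test function, gives $\Delta_R(w)\ge\frac12\sum_i\|\mathbb E_Ru_i-\Psi_wX_i\|^2$. If $\sum_iX_iX_i^\top\succeq nI/2$, as holds on $\Omega$, then
$$\Delta_R(w)+\Delta_R(w')\ge\tfrac n8\|\Psi_w-\Psi_{w'}\|^2.$$
The map $M\mapsto(I+M^\top M)^{-1}M^\top$ is bi-Lipschitz near zero. For $1\le k\le n/K$, it follows that
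$$M\text{ varies by at most }K\sqrt k\,\delta\text{ on }\{J_R\le k\}.\tag{19}$$
Given $(A,D)$, the matrix $M$ is centered Gaussian. Anderson's inequality [1] says that translating a centered ball cannot increase its mass under such a law. With scaling, this gives $\varphi\{J_R\le k\}\le Kk^{pq/2}B(\delta)$. Summation and Eq. 9 prove the lower bound.

*State representation, upper bound.* Write $Q=DD^\top$. Take $R=\mathcal N(0,\sigma^2I)$, with $\sigma=1$ if $p\le q$ and $\sigma=\delta$ otherwise. The right side of Eq. 7 is at most $K$ on the set
$$\|A\|\le\delta,\qquad\|C\|\le\delta/\sigma,\qquad\|Q/\sigma^2-I\|\le\delta.$$
Its mass is at least $\delta^{q^2+q(q+1)/2}(\delta/\sigma)^{pq}\sigma^{q^2}/K$, and $(\delta/\sigma)^{pq}\sigma^{q^2}=\delta^\kappa$.

*State representation, lower bound.* We may assume $\mathcal F(R)<\infty$. Then $R$ has a density, finite entropy and finite second moments. Put
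$$W_t=\frac1n\sum_i\mathbb E_R\,z_t^iz_t^{i\top},\qquad W_-=\sum_{t=2}^{T-1}W_t,\qquad W_+=\sum_{t=2}^TW_t.$$
Up to a constant, $j=\ell+\Delta_R$ is the negative log likelihood of two Gaussian regressions. Let $(\hat A,\hat C,\hat Q)$ be its minimizer and $\hat j$ its minimum. With $\psi(P)=\operatorname{tr}P-q-\log\det P$,
$$\begin{aligned}j-\hat j={}&\tfrac{nL}2\psi(Q^{-1}\hat Q)+\tfrac n2\operatorname{tr}\big[Q^{-1}(A-\hat A)W_-(A-\hat A)^\top\big]\\&+\tfrac n2\operatorname{tr}\big[(C-\hat C)W_+(C-\hat C)^\top\big].\end{aligned}$$
Here $0\prec L\hat Q\preceq W_+$, because $L\hat Q$ is a residual second moment. Also $\hat j\ge-\|Z\|^2/2$ by Eq. 9.

If $\hat j>n$, there is nothing to prove. Otherwise, on $\Omega$, the Kullback term of Eq. 7 at the minimizer is at most $Kn$. Restricting it to the variables $z_2^i$, and using that normal laws maximize entropy, bounds it below by $\frac n2\psi(\hat Q^{-1}W_2)$. Hence $\det W_-\ge\det W_2\ge\det\hat Q/K$.

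In $\int e^{\hat j-j}d\varphi$, integration over $A$ now contributes at most $Kn^{-q^2/2}(\det Q/\det\hat Q)^{q/2}$. Integration over $C$ contributes at most
$$\det(I+nW_+)^{-p/2}\le\det(n\hat Q)^{-\mu/2}.$$
With respect to the invariant measure $d^\times Q=\det Q^{-(q+1)/2}dQ$, the prior density of $Q$ is proportional to $\det Q^{q/2}e^{-\operatorname{tr}Q/2}\le K\det Q^{\mu/2}$. Substituting $P=\hat Q^{1/2}Q^{-1}\hat Q^{1/2}$ gives
$$\int e^{\hat j-j}d\varphi\le Kn^{-(q^2+\kappa)/2}\int\det P^{-(q+\mu)/2}e^{-nL\psi(P)/2}\,d^\times P.$$
The last integral is $O(n^{-q(q+1)/4})$ by Laplace's method. **End of Proof**

For the model of [9], the second-order term is also determined.

**Corollary 4.1** *For white-noise data, $p=q=1$ and $T\ge3$,*
$$\begin{aligned}F&=\tfrac14\log n-\log\log n+O(1),\\ \bar F_*&=\tfrac12\log n-\log\log n+O(1),\\ \bar F_{\rm state}&=\tfrac32\log n+O(1).\end{aligned}$$
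*Moreover, $\bar F_{\rm noise}=\bar F_*+O(1)$.*

**Proof:** Write $w=(a,c,d)$. For small $t$, the probability that $|cd|$ lies in a given interval of length $t$ is at most $\mathbb E\min\{1,t/|d|\}\le Kt\log(1/t)$. Since $|cd|=\Sigma_{11}^{1/2}$, this bounds $B(t)$ and, with $t=\delta$, also $V_n$. The event $\{|a|\le1,\ |cd|\le t/K\}$ gives lower bounds of the same order. Apply Lemma 4.2 and Theorems 4.1 and 4.3. **End of Proof**

### 4.4 The generalization error

The variational generalization error is not an increment of the variational free energy, so it needs a separate analysis. In the noise representation, choose $R$ measurably from the data with $\mathcal F(R)\le\bar F_{\rm noise}+1$, and define
$$\bar G(n)=\mathbb E\,\mathrm{KL}\Big(f_0\,\Big\|\int f(\cdot|w)\rho_R(dw)\Big).$$

**Theorem 4.4** *For white-noise data, $p=q=1$ and $T\ge3$, every such choice satisfies $\bar G(n)=n^{-5/4+o(1)}$.*

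**Proof:** Eq. 18 gives $e^{\mathcal F(R)}\le K\sqrt n$. By Bernstein's inequality, $\Omega'=\{\|Z\|\le\log n\}$ fails with probability smaller than every power of $1/n$. By convexity, the error for a given data set is at most $\int H\,d\rho_R$. Since $\int\ell\,d\rho_R\le\mathcal F(R)$, Eq. 8 bounds this by $K(1+\|Z\|)$. The complement of $\Omega'$ is therefore negligible, and we work on $\Omega'$.

Put $\mathcal E=\{J_R\le\log^3n,\ |a|\le\log^2n\}$ and $\eta=\inf_{\mathcal E}\|M\|$. Eqs. 6 and 9 give
$$\int_{\mathcal E^c}(1+H)\,d\rho_R=O(n^{-3}).$$
Eq. 19 applies on $\Omega'$. Thus $M$, and in particular its entries $cd$ and $cda$, vary by $\lesssim\delta$ on $\mathcal E$. Also $|cd|\gtrsim\eta$ there. Integrating first over $a$ gives $\varphi(\mathcal E)\lesssim\delta\min\{1,\delta/\eta\}$. Since $\rho_R(\mathcal E)\ge1/2$,
$$1\lesssim e^{\mathcal F(R)}\,\delta\min\{1,\delta/\eta\}\,\sup_{\mathcal E}e^{-\ell}.\tag{20}$$
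There are two cases.

(i) If $\eta\le\epsilon/\log n$, Eq. 8 gives $-\ell\le1$ on $\mathcal E$. Eq. 20 then forces both $e^{\mathcal F(R)}\gtrsim\sqrt n$ and $\eta\lesssim\delta$. The error is $\lesssim n^{-2}$.

(ii) If $\eta>\epsilon/\log n$, Eq. 20 forces $\sup_we^{-\ell}\gtrsim n^{1/4}$. The error is $\lesssim1/n$ by the definition of $\mathcal E$. It is also $\gtrsim1/n$. Indeed, the bounded statistic $e^{-\|X\|^2/2}$ has mean $\det(2I+\Sigma)^{-1/2}$ under $f(\cdot|w)$. This never exceeds its mean under $f_0$, and on $\mathcal E$ it is smaller by $\gtrsim\delta$. Pinsker's inequality gives the claim.

It remains to show that case (ii) has probability $n^{-1/4+o(1)}$.

On $\Omega'$, the inequality $\ell\le0$ implies $\|\Gamma\|\le2\delta\log n$. On this set, $\ell$ is $K\sqrt n\log n$-Lipschitz in $\Gamma$. A fixed net of $\lesssim1$ points therefore approximates it within one. At each point $\mathbb Ee^{-\ell}=1$, so Markov's inequality shows that case (ii) has probability $\lesssim n^{-1/4}$.

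Conversely, fix $b>1/4$. The variable $\operatorname{tr}Z$ is a centered and scaled chi-square variable with variance $2N$. By Cramér's moderate deviation theorem,
$$\Omega'\cap\{\operatorname{tr}Z\ge2\sqrt{bN\log n}\}$$
has probability $n^{-b+o(1)}$. Let $\sigma=(4b\log n/(nN))^{1/4}$, and choose $w_0$ with $a=0$ and $cd=\sigma$. The set $\{|cd-\sigma|\le\delta,\ |a|\le\delta/\sigma\}$ has mass $\gtrsim n^{-3/4}$ and satisfies $\|M-\sigma I\|\le K\delta$. For data in the displayed event, Eqs. 5 and 8 give, on this set,
$$\Delta_{P_{w_0}^n}\le K,\qquad\ell\le\tfrac14nN\sigma^4-\tfrac12\sqrt n\,\sigma^2\operatorname{tr}Z+o(1)\le-b\log n+o(1).$$
Hence $e^{\mathcal F(R)}\lesssim n^{3/4-b}$, which excludes case (i). Letting $b\downarrow1/4$ completes the proof. **End of Proof**

### 4.5 A nondegenerate true signal

The logarithmic gap of Theorem 4.2 disappears when the true signal has full rank, however many states are redundant.

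**Proposition 4.1** *Let $f_0=f(\cdot|w^*)$, where $C^*D^*$ has rank $p$. With probability tending to one, $0\le\bar F_{\rm root}-F\le K\log\log n$, where $K$ may depend on $w^*$.*

**Proof:** The diagonal blocks of $M(w^*)$ have full row rank, so $\Sigma^*=\Sigma(w^*)\succ0$. With probability tending to one, $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$ is within $\delta\log n$ of $I+\Sigma^*$.

The posterior is proportional to $e^{-nk(w)}\varphi(dw)$, where $k(w)=\mathrm{KL}(\mathcal N(0,\hat\Sigma)\|\mathcal N(0,I+\Sigma))$. We have $nk\le K\log^2n$ on $\{\|w-w^*\|\le\delta\}$, a set of prior mass at least $n^{-K}$. Everywhere, $k\ge\min\{1,\|I+\Sigma-\hat\Sigma\|^2\}/K$. Thus at least half of the posterior mass lies in $\{\|\Sigma-\Sigma^*\|\le\delta\log^2n\}$.

The square root is Lipschitz on this set. It therefore splits into $\lesssim1$ pieces on which $S$ varies by at most $\delta$, and one piece has posterior mass $\gtrsim1$. Take $w_0$ in that piece and $R=P_{w_0}^n$. Eq. 5 gives $\Delta_R\le K$ on the piece, and Eq. 6 gives the result. **End of Proof**

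## 5 Discussions and Conclusions

We first compare the results with the bound of [9]. That bound uses $H\le Kc^2d^2$ on a bounded set, whereas $H$ has order $c^4d^4$ there. For exact Bayes, the coefficient in Eq. 1 can accordingly be halved. For variational Bayes, Corollary 4.1 shows that neither term of Eq. 1 can be improved by any representation in Definition 2.1. The regular coefficient $3/2$, used in [9] for comparison, is exactly what the state representation pays.

The larger free energy does not imply worse prediction of white noise. In the scalar model, the Bayesian errors up to sample size $n$ sum to about $\frac14\log n$, while the errors in Theorem 4.4 are summable. This is a superefficiency statement at one true distribution, and we do not claim it uniformly over nearby systems.

Next, we consider the choice of the number of states. For white-noise data and a scalar output, the Bayesian coefficient grows linearly in $q$, while that of the state representation grows quadratically. The best representation pays exactly twice the Bayesian coefficient for $q\le T$. For $q>T$, the root representation has a strictly smaller coefficient than both standard representations.

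The requirement that all sequences share one representation is necessary. If each hidden path is standardized by its own conditional mean and covariance given $X_i$ and $w$, as in the approach of Tan [13], its conditional law no longer depends on $w$ and the gap is zero. Theorem 4.2 shows that no transformation common to all sequences can imitate this.

Two cases remain open. For $1<p<2q$, Theorem 4.1 identifies an optimal representation, but we have only placed its coefficient between $(\kappa+1)/4$ and $\kappa/2$. We have also not treated true signals whose covariance is singular and nonzero.

In conclusion, for white-noise data the root representation minimizes the variational free energy up to a bounded term in all dimensions, and a gap of order $\log n$ to the Bayesian free energy is unavoidable. In the scalar case, this minimum agrees with both terms of the Naito–Yamazaki bound.
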